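# The Minimum Number of Neurons for Solving Pseudomonotone Variational Inequalities With One Copy of the Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**—The projection neural network treats a variational inequality in $R^n$ with $n$ neurons and one copy of the operator. It can oscillate when the operator is pseudomonotone with an asymmetric Jacobian matrix. This paper determines how many neurons are needed to remove the oscillation. We consider autonomous networks that contain one copy of the operator and are otherwise independent of it. The networks are assumed regular, that is, continuously differentiable near one interior equilibrium and exponentially stable there when the operator is a translate of the identity. Let $n\ge2$, and let the feasible set be closed and convex with nonempty interior. The least number of neurons with which such a network is Lyapunov stable and globally convergent for every solvable, locally Lipschitz, pseudomonotone problem is exactly $n+1$. If the network must also be locally exponentially stable whenever the solution is unique and satisfies a Lipschitz error bound, the least number is exactly $2n-1$. Both numbers are attained by explicit networks with no parameter to tune. The lower bound $2n-1$ is already forced by affine monotone problems.

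**Index Terms**—Exponential stability, global convergence, lower bound, model complexity, projection neural network, pseudomonotone variational inequality.

## I. INTRODUCTION

Variational inequalities (VIs) describe constrained optimization, complementarity and equilibrium problems in a common form [1]. A recurrent neural network solves a VI by letting a circuit settle at an equilibrium. Each state variable, or neuron, costs an integrator, and each evaluation of the operator costs a copy of the circuit that computes it. Competing networks are therefore compared by these counts as well as by the problems they solve.

The projection neural network [2] has $n$ neurons and one copy of the operator. Hu and Wang [3] proved that it converges for pseudomonotone operators with a symmetric Jacobian matrix. They also exhibited an affine monotone operator on which it oscillates. For asymmetric pseudomonotone operators, their theorem needs strong pseudomonotonicity with a modulus exceeding twice the Lipschitz constant. Ha, Strodiot and Vuong [4] replaced this inequality by a restriction on the step size, but kept strong pseudomonotonicity.

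The known general remedies use more hardware or more assumptions.

- The forward–backward–forward system [5] solves Lipschitz pseudomonotone VIs with two copies of the operator and a step size tied to the Lipschitz constant.
- Auxiliary states damp the oscillations of saddle flows and monotone games [6]–[8]. The general schemes in [7] and [8] have $2n$ states.
- Vanishing Tikhonov regularization [9] needs a clock, and its analysis uses monotonicity.
- Best-response dynamics solve monotone problems on compact sets with $n$ states, but are set-valued [10], [11].

On the negative side, uncoupled learning dynamics cannot stabilize the equilibria of all games [12], [13]. Those results concern general games and restrict the information of each player. We know of no earlier determination of the least number of states needed for pseudomonotone VIs.

We determine this number for regular networks with one copy of the operator. No such network with $n$ neurons solves all pseudomonotone VIs, whatever its nonlinearities. One additional neuron suffices in every dimension. Exponential stability under an error bound requires $n-1$ additional neurons, and this many suffice.

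Section II defines the model and states the main theorem. Sections III and IV treat global convergence and exponential stability, respectively. Section V gives examples, and Section VI concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Throughout, $n\ge 2$, the set $\Omega\subset R^n$ is closed and convex with nonempty interior, and $F:R^n\to R^n$ is locally Lipschitz. The problem $\mathrm{VI}(F,\Omega)$ is to find $x^*\in\Omega$ with

$$F(x^*)^T(x-x^*)\ge0\qquad\forall x\in\Omega. \tag{1}$$

Its solution set is $\Omega^*$. We write $P_\Omega$, $T_\Omega$ and $N_\Omega$ for the projection, the tangent cone and the normal cone. The projection neural network is

$$\dot x=\lambda\{-x+P_\Omega(x-\alpha F(x))\},\qquad\lambda,\alpha>0. \tag{2}$$

*Definition 1:* $F$ is *pseudomonotone* on $\Omega$ if $F(x)^T(y-x)\ge0$ implies $F(y)^T(y-x)\ge0$ for all $x,y\in\Omega$. The VI is *admissible* if $F$ is pseudomonotone on $\Omega$ and $\Omega^*\neq\emptyset$. It has an *error bound* if $\Omega^*=\{x^*\}$ and, for some $\kappa$ and all $x\in\Omega$ near $x^*$,

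$$\|x-x^*\|\le\kappa\|x-P_\Omega(x-F(x))\|. \tag{3}$$

For pseudomonotone $F$, points $x,y\in\Omega$ and $T\in F(x)+N_\Omega(x)$, we have

$$T^T(y-x)\ge0\ \Longrightarrow\ F(y)^T(y-x)\ge0. \tag{4}$$

The same implication holds with both inequalities strict, as one sees by exchanging $x$ and $y$ in Definition 1. Also, $F(x)^T(x-x^*)\ge0$ for all $x\in\Omega$ and $x^*\in\Omega^*$.

*Definition 2:* A *network with $m$ neurons* consists of a state space $Z\subset R^m$ and maps $G:Z\times R^n\to R^m$ and $H:Z\to R^n$. These may depend on $\Omega$, but not on $F$. The state and the output obey

$$\dot z=G\big(z,F(H(z))\big),\qquad x=H(z). \tag{5}$$

Trajectories are locally absolutely continuous and satisfy (5) almost everywhere. The network *solves* a VI if the following hold.

- Every point of $Z$ starts a trajectory defined for all $t\ge0$.
- Every such trajectory converges to an equilibrium.
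- Every equilibrium is Lyapunov stable and has its output in $\Omega^*$.

The network is *universal* if it solves every admissible VI. It is *exponentially universal* if, in addition, its equilibria are locally exponentially stable for every admissible VI with an error bound.

*Definition 3:* A network is *regular* if there are $\bar x\in\operatorname{int}\Omega$ and $\bar z\in\operatorname{int}Z$ with $H(\bar z)=\bar x$ such that:

- $G$ and $H$ are $C^1$ near $(\bar z,0)$ and $\bar z$, respectively;
- $\bar z$ is a locally exponentially stable equilibrium for $F(x)=x-\bar x$.

Regularity concerns a single equilibrium, and allows projections and discontinuities elsewhere. For instance, (2) is regular.

**Theorem 1:** *The least number of neurons of a regular universal network is $n+1$. The least number of neurons of a regular exponentially universal network is $2n-1$.*

Theorem 1 is the combination of Theorems 2–5 below. We use two standard facts about $C^1$ vector fields [14]. The Jacobian matrix at an exponentially stable equilibrium is Hurwitz. The Jacobian matrix at a Lyapunov stable equilibrium has no eigenvalue with positive real part.

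The next lemma is of a known type (see [15]), and does not need $\Omega$ to have interior points.

*Lemma 1:* Let $z=(x,y)\in\Omega\times R^k$, $k\ge0$. Let $Q,f,w$ be locally Lipschitz, with $Q(z)$ symmetric and $\frac12I\preceq Q(z)\preceq2I$. The system

$$Q(z)\dot x\in f(z)-N_\Omega(x),\qquad \dot y=w(z) \tag{6}$$

has the same solutions as $\dot x=v(z)$, $\dot y=w(z)$, where $v(z)$ minimizes $\frac12v^TQv-f^Tv$ over $v\in T_\Omega(x)$. Solutions exist locally, and bounded ones extend to all $t\ge0$. Two solutions in a common bounded set satisfy $\|z_1(t)-z_2(t)\|\le ce^{ct}\|z_1(0)-z_2(0)\|$, where $c$ depends on the set.

*Proof:* The minimizer is characterized by $v\in T_\Omega(x)$, $f-Qv\in N_\Omega(x)$ and $(f-Qv)^Tv=0$. Wherever a curve in $\Omega$ is differentiable, $\pm\dot x\in T_\Omega(x)$, so $\dot x$ is orthogonal to every normal vector. This proves the equivalence. It also gives $\|v\|\le2\|f\|$ and $\|f-Qv\|\le5\|f\|$.

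Restrict the normal vectors in (6) to norm at most $5\|f\|$. The resulting velocity map is upper semicontinuous, and its values are compact, convex, and meet the tangent cone. Under these conditions the viability theorem [16, Ch. 4] gives a local solution. Bounded solutions have bounded velocity, so they extend.

For two solutions put $d=x_1-x_2$. Monotonicity of $N_\Omega$ gives

$$d^TQ(z_1)\dot d\le d^T(f(z_1)-f(z_2))+d^T(Q(z_2)-Q(z_1))\dot x_2 .$$

Hence $W=d^TQ(z_1)d+\|y_1-y_2\|^2$ satisfies $\dot W\le c'W$, and Gronwall's inequality applies. $\square$

Both lower bounds start from the following observation. For a regular network, put

$$A=\partial_zG(\bar z,0),\qquad B=\partial_uG(\bar z,0),\qquad C=\nabla H(\bar z),$$

where $u$ denotes the second argument of $G$. For $F(x)=M(x-\bar x)$, the Jacobian matrix of (5) at $\bar z$ is $A+BMC$.

*Lemma 2:* Suppose a regular network solves the VIs with $F(x)=x-x'$ for all $x'$ near $\bar x$. Then there is a $C^1$ map $z(\cdot)$ near $\bar x$ with $z(\bar x)=\bar z$, $H(z(x'))=x'$ and $G(z(x'),0)=0$. Moreover, $m\ge n$, $\operatorname{rank}A\le m-n$, and $B$ is injective.

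*Proof:* The matrix $A+BC$ is Hurwitz. The implicit function theorem therefore gives equilibria $z(x')$ with $G(z(x'),H(z(x'))-x')=0$. Their output must be the unique solution $x'$. Differentiating gives $C\nabla z(\bar x)=I$ and $A\nabla z(\bar x)=0$, so $\dim\ker A\ge n$. Finally, $m=\operatorname{rank}(A+BC)\le m-n+\operatorname{rank}B$. $\square$

*Remark 1:* By Lemma 2, the $n$ neurons used in [3] for symmetric Jacobian matrices are optimal among regular networks.

## III. GLOBAL CONVERGENCE WITH $n+1$ NEURONS

### A. Undamped Trajectories

The auxiliary states in [7] and [8] filter all $n$ coordinates, and dissipate energy until every filtered signal is constant. With one auxiliary neuron we can filter only one scalar signal. That signal must vary along every oscillation of the undamped system

$$\dot x\in-F(x)-N_\Omega(x), \tag{7}$$

so we first describe these oscillations.

For monotone flows, such descriptions rest on nonexpansiveness [6], [17]. Pseudomonotone flows need not be nonexpansive, and we give a direct argument. Its last step is related to the classification in [18] of maps $F$ for which both $\pm F$ are pseudomonotone. In this subsection $F$ is pseudomonotone on $\Omega$, and $\Omega$ need not have interior points.

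*Lemma 3:*

(a) If $\Lambda\subset\Omega$ is nonempty, compact and forward invariant under (7), then $\operatorname{dist}(x(t),\Lambda)$ is nonincreasing along every solution.

(b) If a solution is defined and bounded on $(-\infty,0]$, then each $x(t)$, $t\le0$, is the limit of $x(t_j)$ for some $t_j\to-\infty$. Consequently, a continuous function that is monotone along this solution is constant along it.

*Proof:* (a) Let $y\in\Omega$, let $q$ be a nearest point of $\Lambda$, and let $q(t)$ be the solution starting at $q$. Since $\|q(t)-y\|\ge\|q-y\|$, there are arbitrarily small times at which (7) holds and $-\dot q^T(y-q(t))\ge0$. By (4) and a passage to the limit, $F(y)^T(y-q)\ge0$.

Now take $y=x(t)$, and write $\dot x=-F(x)-\nu$ with $\nu\in N_\Omega(x)$. For almost every $t$, the derivative of $\frac12\operatorname{dist}(x(t),\Lambda)^2$ equals $-(F(x)+\nu)^T(x-q)$, which is nonpositive.

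(b) Let $\Lambda$ be the set of cluster points of $x(t)$ as $t\to-\infty$. It is compact, and it is forward invariant by Lemma 1. The distance from $x(t)$ to $\Lambda$ is nonincreasing and tends to zero as $t\to-\infty$. Hence it vanishes identically. $\square$

*Lemma 4:* Every bounded solution of (7) defined on all of $R$ has the form

$$x(t)=c+e^{\tau(t)M}(x(0)-c),$$

where $M$ is skew-symmetric and $\tau$ is continuous.

*Proof:* Assume that the solution is nonconstant. Let $\Gamma$ be the closure of its range and $\Delta=\operatorname{conv}\Gamma$. Since $\Delta$ is compact and convex, $\mathrm{VI}(F,\Delta)$ has a solution $c$ [1]. Translate $c$ to $0$, and put $E=\operatorname{span}\Delta$. Then $F(y)^Ty\ge0$ on $\Delta$.

Write $\dot x=-F(x)-\nu$. Since $\nu^Tx\ge0$, the norm $\|x(t)\|$ is nonincreasing. By Lemma 3(b) it equals a constant $R_0>0$. Thus $F(x)^Tx=0$ on $\Gamma$, and $\nu^Tx=0$ almost everywhere.

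*Step 1: The origin is interior to $\Delta$ in $E$.* Suppose not. Let $K$ be the cone generated by $\Delta$, and let $K^*=\{\theta\in E:\theta^Ty\ge0\ \forall y\in\Delta\}$. There is a vector $\theta\in K^*\cap\operatorname{int}_EK$. Otherwise a unit vector $u\in E$ would be nonnegative on $K$ and nonpositive on $K^*$, which gives $u\in K^*$ and $u^Tu\le0$. Also $\theta\ne0$, because $0\notin\operatorname{int}_EK$.

Consider the hemisphere $\Sigma=\{\xi\in E:\|\xi\|=1,\ \theta^T\xi\ge0\}$. For $\xi\in\Sigma$ and small $\epsilon>0$, we have $\theta+\epsilon\xi\in K$ and $\xi^T(\theta+\epsilon\xi)>0$. Hence $\xi^Tx(t)>0$ at some time. The function $\max\{\xi^Tx(t),0\}$ cannot be a positive constant, since $0\in\Delta$. By Lemma 3(b), it is therefore not nondecreasing. So there is a time at which (7) holds, $\xi^Tx>0$ and $\xi^T\dot x<0$.

By compactness, there are finitely many pairs $(x_j,T_j)=(x(t_j),-\dot x(t_j))$ such that the open sets

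$$\{\xi:\xi^Tx_j>0,\ \xi^TT_j>0\}$$

cover $\Sigma$. Each pair satisfies $T_j\in F(x_j)+N_\Omega(x_j)$ and $T_j^Tx_j=0$. Take a subordinate partition of unity $\mu_j$, and set $s(\xi)=\sum_j\mu_j(\xi)x_j\in\Delta$. Then $\xi^Ts(\xi)>0$ and $\theta^Ts(\xi)\ge0$, so $s/\|s\|$ maps $\Sigma$ continuously into itself.

By Brouwer's theorem, for some $\xi$ the point $y=s(\xi)$ is a positive multiple of $\xi$. Whenever $\mu_j(\xi)>0$, we have $T_j^T(y-x_j)>0$. The strict form of (4) gives $F(y)^T(y-x_j)>0$. Summing with weights $\mu_j(\xi)$ gives $0>0$, a contradiction.

*Step 2: Reduction to $E$.* Almost everywhere, $\nu^Ty\le\nu^Tx=0$ for all $y\in\Delta$. By Step 1, $\nu\perp E$. Hence $\dot x=-F_E(x)$, where $F_E$ is the orthogonal projection of $F$ onto $E$. The map $F_E$ is pseudomonotone on $\Delta$, and $\Gamma$ is invariant under its flow. Lemma 3 therefore applies to $(F_E,\Delta)$.

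The only possible zero of $F_E$ in $\Delta$ is $0$. Indeed, if $F_E(y)=0$, then $F_E(x)^T(x-y)\ge0$ on $\Gamma$, so $y^T\dot x\ge0$. By Lemma 3(b), $y^Tx$ is constant on $\Gamma$, and hence on $\Delta$. Since $0,y\in\Delta$, this forces $y=0$.

*Step 3: $F_E(y)^Ty=0$ near the origin.* Choose $r>0$ such that $\Delta$ contains the closed ball of radius $2r$ in $E$. For $y\in E$ with $\|y\|=r$,

$$\operatorname{dist}(y,\Gamma)^2=R_0^2+r^2-2\max_{x\in\Gamma}x^Ty\le R_0^2-3r^2 .$$

Let $\mathcal B\subset E$ be an open ball about $0$, of radius less than $r$, on which $\operatorname{dist}(y,\Gamma)^2>R_0^2-3r^2$. By Lemma 3(a), a solution of $\dot y=-F_E(y)$ starting in $\mathcal B$ never reaches $\|y\|=r$ in backward time. Its norm is monotone, and hence constant by Lemma 3(b). Thus $F_E(y)^Ty=0$ on $\mathcal B$.

*Step 4: The direction of $F_E$ is linear.* For nonzero $y\in\mathcal B\cup\Gamma$, let $\pi(y)=\{d\in E:F_E(y)^Td=0\}$. This is a hyperplane containing $y$. If $d\in\pi(y)$, then pseudomonotonicity and Step 3 give

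$$F_E(q)^Ty\le0\qquad\forall q\in\mathcal B\cap\operatorname{span}\{y,d\}. \tag{8}$$

Take $q=\lambda y+\epsilon d$, with $\lambda\ne0$, $\lambda y\in\mathcal B$ and $\epsilon$ small. From $F_E(q)^Tq=0$ and (8), we get $\lambda\epsilon F_E(q)^Td\ge0$. Letting $\epsilon\to0$ from both sides yields $d\in\pi(\lambda y)$. Hence $\pi(y)$ depends only on the line through $y$, and $\pi$ is defined on all lines of $E$. Applying (8) to $\pm y$ with $q=d$ shows that

$$d\in\pi(y)\iff y\in\pi(d). \tag{9}$$

If $\dim E=2$, then $F_E(y)$ is parallel to $My$, where $M$ is a quarter turn. Let $\dim E\ge3$. Take independent vectors $y,y'$ and any $d\ne0$, and choose a nonzero $y''\in\operatorname{span}\{y,y'\}\cap\pi(d)$. By (9), $\pi(y'')$ contains both $d$ and $\pi(y)\cap\pi(y')$.

Choosing $d\notin\pi(y)$ shows that $\pi(y)\neq\pi(y')$. Varying $d$ shows that $\pi$ maps $\operatorname{span}\{y,y'\}$ onto the pencil of hyperplanes containing $\pi(y)\cap\pi(y')$. Finally, a hyperplane with basis $\{d_i\}$ equals $\pi(y)$ for any nonzero $y\in\bigcap_i\pi(d_i)$.

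Thus $y\mapsto\pi(y)^\perp$ is a bijection of a real projective space of dimension at least two that maps lines onto lines. By the fundamental theorem of projective geometry [19], it is induced by an invertible linear map $M$ of $E$. Since $y\in\pi(y)$, the map $M$ is skew-symmetric.

In both cases $\dot x=\mu(t)Mx$ with $\mu$ continuous. Extend $M$ by zero on $E^\perp$, and take $\tau(t)=\int_0^t\mu$. $\square$

### B. A Network With One Auxiliary Neuron

A linear signal cannot detect a rotation in a plane orthogonal to its gradient. We use instead

$$\sigma(x)=\frac1{\sqrt n}\sum_{i=1}^n\ln\cosh x_i .$$

Its gradient is the componentwise hyperbolic tangent divided by $\sqrt n$. Thus $\|\nabla\sigma\|\le1$ and $0\preceq\nabla^2\sigma\preceq I$.

With state $(x,y)\in\Omega\times R$, output $x$, and $w=\sigma(x)-y$, the network is

$$\frac{d}{dt}\Big[x-\tfrac14\tanh(w)\nabla\sigma(x)\Big]\in-F(x)-N_\Omega(x),\qquad \dot y=w. \tag{10}$$

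This is (6) with

$$Q=I-\tfrac14\operatorname{sech}^2(w)\nabla\sigma\nabla\sigma^T-\tfrac14\tanh(w)\nabla^2\sigma,\qquad f=-F(x)-\tfrac14w\operatorname{sech}^2(w)\nabla\sigma .$$

Here $\frac12I\preceq Q\preceq\frac54I$. By Lemma 1, (10) is a network in the sense of Definition 2. Its map $G$ is analytic for $x\in\operatorname{int}\Omega$, and may be discontinuous on the boundary.

**Theorem 2:** *The network (10), with $n+1$ neurons, is regular and universal.*

*Proof:* The equilibria are the points $(x^*,\sigma(x^*))$ with $x^*\in\Omega^*$. Fix one of them. Put $h(x,y)=\frac12\|x\|^2-\frac14\ln\cosh w$. The bracket in (10) is $\nabla_xh$, and $Q=\nabla_x^2h$. Define

$$V=\tfrac12\|x^*\|^2-h(x,y)+\nabla_xh(x,y)^T(x-x^*).$$

Taylor's formula for $h(\cdot,y)$ gives

$$\tfrac14\|x-x^*\|^2\le V-\tfrac14\ln\cosh(\sigma(x^*)-y)\le\tfrac58\|x-x^*\|^2. \tag{11}$$

Since $\partial_yh=\frac14\tanh w$, we have almost everywhere, for some $\nu\in N_\Omega(x)$,

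$$\dot V=-(F(x)+\nu)^T(x-x^*)-\tfrac14w\tanh w\le-\tfrac14w\tanh w . \tag{12}$$

Hence all trajectories are bounded and all equilibria are Lyapunov stable.

By Lemma 1, (10) defines a continuous semiflow. Each point of the $\omega$-limit set of a trajectory therefore lies on a solution that is defined on $R$ and stays in that set. Along this solution $V$ is constant, so $w\equiv0$ by (12). It follows that $y$ and $\sigma(x)$ are constant, and that $x(t)$ is a bounded solution of (7).

Suppose $x(t)$ is nonconstant. By Lemma 4, $x(t)=\xi(\tau(t))$, where $\xi(s)=c+e^{sM}(x(0)-c)$ and the range of $\tau$ is a nondegenerate interval. The entire function

$$s\longmapsto\prod_{i=1}^n\cosh\xi_i(s)$$

equals a positive constant on this interval, and hence on the whole complex plane. Each entire function $\xi_i$ must then omit the two values $\pm\mathrm{i}\pi/2$. By Picard's theorem each $\xi_i$ is constant, a contradiction.

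The $\omega$-limit set therefore contains an equilibrium. That equilibrium is stable, so the trajectory converges to it.

For regularity, take $\bar x\in\operatorname{int}\Omega$ and $F(x)=x-\bar x$. Then $\dot V\le-\|x-\bar x\|^2-\frac14w\tanh w$. We also have (11) and $|y-\sigma(\bar x)|\le|w|+\|x-\bar x\|$. Thus, near the equilibrium, $V$ is comparable to the squared distance to it and $\dot V\le-c_0V$ for some $c_0>0$. $\square$

### C. Impossibility With $n$ Neurons

The next proof uses the fact that a positive scalar function times a monotone map is pseudomonotone. If the direction in which a network moves depends on the magnitude of $F$, such a factor can sustain an oscillation. If it does not, changing the sign of a skew-symmetric operator reverses the trajectories.

**Theorem 3:** *A regular network that solves every admissible VI with $F\in C^\infty$ has at least $n+1$ neurons.*

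*Proof:* By Lemma 2, it suffices to exclude $m=n$. In that case $z(\cdot)$ is a local diffeomorphism with inverse $H$. For $x$ in a small ball $O\subset\Omega$ about $\bar x$, and while $\|F(x)\|<r_0$, the network is equivalent to

$$\dot x=g(x,F(x)),\qquad g(x,u)=\nabla H(z(x))\,G(z(x),u).$$

Here $g(x,0)=0$, and $g$ and $\partial_ug$ are continuous. Put $D(x)=-\partial_ug(x,0)$.

For the operator $M(\cdot-x)$, the Jacobian matrix of (5) at $z(x)$ is similar to $-D(x)M$. Regularity makes $D(\bar x)$ invertible, and we shrink $O$ so that every $D(x)$ is invertible. Stability gives $\operatorname{tr}(D(x)M)\ge0$ whenever $M+M^T\succeq0$. Taking $\pm M$ skew-symmetric, and then $M=vv^T$, shows that $D(x)$ is symmetric positive definite.

Shrink $O$ and $r_0$ further, so that for all $x,x'\in O$ and $\|u\|<r_0$,

$$\big\|D(x')^{-1/2}\,\partial_ug(x,u)\,D(x')^{-1/2}+I\big\|\le\tfrac14 . \tag{13}$$

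*Case 1: $g(x,u)$ is a multiple of $D(x)u$ for all $x\in O$ and $\|u\|<r_0$.* Write $g(x,u)=-\lambda(x,u)D(x)u$. For $u\ne0$, the factor $\lambda$ is continuous and lies in $[\frac34,\frac54]$ by (13). Take a skew-symmetric $M\ne0$, and let $F_\pm(x)=\pm M(x-\bar x)$. Both problems are admissible.

Start the network for $F_+$ at a point $x_0$ close to $\bar x$ with $F_+(x_0)\neq0$. By stability, the trajectory stays in a compact part of the region above. It converges to a zero $x_\infty\ne x_0$ of $F_+$, and by uniqueness of solutions it meets no zero in finite time.

After a change of time, the same curve run backward is a trajectory for $F_-$. So trajectories for $F_-$ travel from points arbitrarily near the equilibrium $x_\infty$ to $x_0$. This contradicts stability.

*Case 2: $g(x_0,u_0)$ is not a multiple of $D(x_0)u_0$ for some such $x_0,u_0$.* Use the variables $D(x_0)^{-1/2}(x-x_0)$ and $D(x_0)^{1/2}u$. This substitution preserves pseudomonotonicity. We may therefore assume that $x_0=0$, that $u$ ranges over an open ellipsoid $\mathcal U$ centered at $0$, and that

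$$\|g(x,u)+u\|\le\tfrac14\|u\|,\qquad g(x,u)+u=o(\|u\|)\ \text{ as }(x,u)\to0. \tag{14}$$

After an orthogonal change of coordinates, $u_0=-r\mathbf e_2$ and $g_1(0,u_0)=2br$, with $r,b>0$.

Write $\xi=(a\cos\vartheta,a\sin\vartheta,\xi_\perp)$. Let $\beta$ be smooth and nondecreasing, zero on $[0,1]$, and positive on $(1,\infty)$. Define

$$F_0(\xi)=\big(\xi_2+\beta(a)\xi_1,\ -\xi_1+\beta(a)\xi_2,\ \xi_\perp\big).$$

This is a skew-symmetric linear map plus the gradient of a convex function, so it is monotone. Also $F_0(0)=0$ and $F_0(\mathbf e_1)=-\mathbf e_2$.

For $\rho>0$ and a smooth function $\chi>0$, the operator $F(x)=\chi(x/\rho)F_0(x/\rho)$ gives an admissible VI. In the variables $\xi=x/\rho$ and $ds=\chi\,dt/\rho$, the network becomes

$$\frac{d\xi}{ds}=-F_0(\xi)+p(\xi),\qquad p=\chi^{-1}g(\rho\xi,\chi F_0)+F_0 .$$

By (14), $\|p\|\le\frac14\|F_0\|$. Choose $\epsilon\in(0,\frac1{100})$ so that the following hold whenever $\|\xi-\mathbf e_1\|\le4\epsilon$ and $\rho\le\epsilon$:

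- $\rho\xi\in O$, $rF_0(\xi)\in\mathcal U$, and $\|F_0(\xi)\|\le2$;
- if $\chi(\xi)=r$, the component of $p(\xi)$ in the direction of increasing $a$ is at least $b$.

For small $\delta>0$, let $W=\{\|\xi-\mathbf e_1\|<4\epsilon,\ 0<\vartheta<\delta\}$. Choose $\chi$ with values in $[\chi_0,r]$, equal to $\chi_0$ outside $W$, and equal to $r$ on

$$\{\|\xi-\mathbf e_1\|\le3\epsilon,\ \delta^2\le\vartheta\le\delta-\delta^2\}.$$

By (14), we can take $\rho$ and $\chi_0>0$ so small that $\|p\|\le\delta^2$ on $\{\|\xi\|\le2\}\setminus W$. In $W$ we have $\|p\|\le\frac12$ and $\frac13\le d\vartheta/ds\le2$. The constants in the $O(\cdot)$ terms below do not depend on $\delta$, $\rho$ or $\chi_0$.

Consider the section $\Sigma=\{\vartheta=0,\ |a-1|\le\epsilon,\ \|\xi_\perp\|\le\epsilon\}$, and use $\vartheta$ as the independent variable. When $p=0$, one turn maps $(a,\xi_\perp)$ to $(\phi(a),e^{-2\pi}\xi_\perp)$. The function $\phi$ is increasing, with $\phi(a)=a$ for $a\le1$ and $1<\phi(a)<a$ for $a>1$.

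The actual perturbation is $O(1)$ for $0\le\vartheta\le\delta$ and $O(\delta^2)$ afterward. By Gronwall's inequality, the actual solution stays within $O(\delta)$ of the unperturbed one during the turn. For small $\delta$, the returning point therefore has $\|\xi_\perp\|\le\epsilon$ and $a\le1+\epsilon$. It also has $a\ge1-\epsilon$ if initially $a\ge1-\epsilon/2$.

If initially $a<1-\epsilon/2$, then $\beta(a)=0$ throughout the turn, and $da/d\vartheta\ge b/2$ on $[\delta^2,\delta-\delta^2]$. So $a$ increases by at least $b\delta/2-O(\delta^2)>0$.

Thus every solution starting in $\Sigma$ returns to $\Sigma$ after a full turn. Since $\chi\le r$, this gives a trajectory of the network that is defined for all $t\ge0$ and does not converge. This is a contradiction. $\square$

## IV. EXPONENTIAL STABILITY WITH $2n-1$ NEURONS

### A. A Network With $n-1$ Auxiliary Neurons

We combine the normal-map form of the VI [20] with the filters of [7] and [8], leaving one coordinate unfiltered. Let $S=[\,I_{n-1}\ \ 0\,]$. The state is $(p,y)\in R^n\times R^{n-1}$, and the network is

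$$x=P_\Omega(p),\qquad \dot p=-p+x-F(x)-S^T(Sx-y),\qquad \dot y=Sx-y. \tag{15}$$

Its right-hand side is locally Lipschitz and uses one projection.

**Theorem 4:** *The network (15), with $2n-1$ neurons, is regular and exponentially universal. For an admissible VI, it is globally exponentially stable if $F$ is Lipschitz on $\Omega$ and (3) holds on all of $\Omega$.*

*Proof:* The equilibria are $(p^*,y^*)=(x^*-F(x^*),Sx^*)$ with $x^*\in\Omega^*$. Fix one, and write

$$\zeta=(p-p^*,y-y^*),\quad e=x-x^*,\quad \nu=p-x\in N_\Omega(x),\quad w=Sx-y .$$

Define

$$V=\tfrac12\|p-x^*\|^2-\tfrac12\|p-x\|^2+\tfrac12\|y-y^*\|^2=\tfrac12\|e\|^2+\nu^Te+\tfrac12\|y-y^*\|^2 .$$

Since $\nu^Te\ge0\ge(p^*-x^*)^Te$, we have $\frac12\|e\|^2+\frac12\|y-y^*\|^2\le V\le\frac12\|\zeta\|^2$. The function $V$ is $C^1$ with $\nabla_pV=e$. Hence

$$\dot V=-F(x)^Te-\nu^Te-\|w\|^2\le-\nu^Te-\|w\|^2. \tag{16}$$

Moreover,

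$$\frac d{dt}(p-p^*)=-(p-p^*)+e-\big(F(x)-F(x^*)\big)-S^Tw. \tag{17}$$

It follows that $\|\zeta(t)\|\le c_0\|\zeta(0)\|$ for all $t\geq0$. The constant $c_0$ is uniform on bounded sets of initial states, and uniform on all of them if $F$ is Lipschitz on $\Omega$. This proves global existence and Lyapunov stability.

*Claim.* Let $\zeta_j$ be trajectories on $[-j,j]$ with $\|\zeta_j\|\le\rho_j$, along which $V$ decreases by $o(\rho_j^2)$. Assume that $\rho_j$ is bounded or that $F$ is Lipschitz on $\Omega$. Then $\dot\zeta_j(0)=o(\rho_j)$.

To prove the claim, divide the four functions $p_j-p^*$, $y_j-y^*$, $e_j$ and $F(x_j)-F(x^*)$ by $\rho_j$. The results are uniformly bounded and uniformly Lipschitz. Every subsequence has a further subsequence along which they converge locally uniformly, say to $\bar p,\bar y,\bar e,\bar f$, and along which $V/\rho_j^2$ converges to a constant $v$. The derivatives $\dot\zeta_j/\rho_j$ converge too, being linear combinations of the four functions.

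Integrating (16) shows that $w_j/\rho_j$ and $\nu_j^Te_j/\rho_j^2$ have limit zero. Therefore $\bar y$ is constant, $S\bar e=\bar y$, and $\|\bar e\|^2+\|\bar y\|^2=2v$. The last coordinate of $\bar e$ is continuous with constant square, so $\bar e$ is constant. The Lipschitz property of $F$ then makes $\bar f$ constant.

By (17), $d\bar p/dt=-\bar p+\text{const}$ on $R$. Since $\bar p$ is bounded, it is constant. The claim follows.

For global convergence, apply the claim to the translates $\zeta(2j+\cdot)$ of one trajectory, with constant $\rho_j$. We obtain $\dot\zeta(2j)\to0$. The trajectory thus has an equilibrium as a cluster point, and converges to it by stability.

Now assume (3), and put $\eta=p-x+F(x)=-\dot p-S^T\dot y$. Near the equilibrium,

$$\|e\|\le\kappa\|P_\Omega(p)-P_\Omega(p-\eta)\|\le\kappa\|\eta\| .$$

Also $p-p^*=\eta+e-(F(x)-F(x^*))$ and $y-y^*=Se-\dot y$. Hence, near the equilibrium,

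$$\|\zeta\|\le\kappa'\|\dot\zeta\|. \tag{18}$$

It suffices to find $T>0$ such that $\|\zeta(T)\|\le\frac12\|\zeta(0)\|$ for all small $\zeta(0)$. Suppose there is none. Then for each $j$ some trajectory has $0<a_j=\|\zeta(0)\|\le1/j$ and $\|\zeta(2j^2)\|>a_j/2$. On $[0,2j^2]$ it satisfies

$$a_j/(2c_0)\le\|\zeta(t)\|\le c_0a_j .$$

Divide this interval into $j$ intervals of length $2j$. On one of them $V$ decreases by at most $a_j^2/(2j)$. By the claim, $\dot\zeta=o(a_j)$ at its midpoint, which contradicts (18).

Under the global hypotheses, (18) holds everywhere, and the same argument works without the restriction $a_j\le1/j$. Finally, $P_\Omega$ is the identity near any $\bar x\in\operatorname{int}\Omega$, and $F(x)=x-\bar x$ satisfies (3). So the network is regular. $\square$

*Corollary 1:* Let $\Omega^*\neq\emptyset$. Suppose $F$ is $L$-Lipschitz on $\Omega$ and strongly pseudomonotone, meaning that $F(x)^T(y-x)\ge0$ implies $F(y)^T(y-x)\ge\gamma\|y-x\|^2$ on $\Omega$. Then (15) is globally exponentially stable for all values of $\gamma,L>0$.

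*Proof:* The required error bound is known [21], and we recall its proof. For $x\in\Omega$ and $q=P_\Omega(x-F(x))$, the projection inequality gives

$$\gamma\|q-x^*\|^2\le F(q)^T(q-x^*)\le\big(x-q+F(q)-F(x)\big)^T(q-x^*).$$

Hence (3) holds on $\Omega$ with $\kappa=1+(1+L)/\gamma$. $\square$

*Remark 2:* The proof of Theorem 4 uses pseudomonotonicity only through $F(x)^T(x-x^*)\ge0$ for $x\in\Omega$ and $x^*\in\Omega^*$. By [3, Lemma 5], it therefore also covers the componentwise pseudomonotone maps on boxes introduced there.

### B. Impossibility With $2n-2$ Neurons

A zero-trace argument shows that plain gradient play cannot be exponentially stable at a mixed equilibrium [13]. We show that every network with too few neurons has an invariant subspace, for a suitable operator, on which a similar obstruction occurs.

**Theorem 5:** *Consider a regular network with $m\le2n-2$ neurons that solves the VIs with $F(x)=x-x'$ for all $x'$ near $\bar x$. There are invertible matrices $M$ of arbitrarily small norm, with $M+M^T\succeq0$, such that $\bar z$ is not exponentially stable for $F(x)=M(x-\bar x)$. In particular, the network is not exponentially universal.*

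*Proof:* By Lemma 2, $\dim\ker(AB)\ge n-(m-n)\ge2$. Choose a two-dimensional subspace $U\subset\ker(AB)$, and put $K=CB$. For every matrix $M$,

$$(A+BMC)Bu=BMKu\qquad\forall u\in U. \tag{19}$$

Since $A+BC$ is invertible and $B$ is injective, (19) with $M=I$ shows that $K$ is injective on $U$.

We next find a nonzero subspace $U'\subset U$ and an invertible map $\Theta:U'\to U'$ such that

$$(\Theta u)^TKu=0\qquad\forall u\in U'. \tag{20}$$

Let $P_U$ be the orthogonal projection onto $U$. If $P_UK$ is invertible on $U$, take $U'=U$ and $\Theta=JP_UK$, where $J$ is a quarter turn of $U$. Otherwise, take for $U'$ a line in $U\cap\ker(P_UK)$, and let $\Theta=I$.

Let $X=KU'$, and let $P$ be the orthogonal projection onto $X$. Define a matrix $\Phi$ by $\Phi Ku=\Theta u$ for $u\in U'$ and $\Phi=0$ on $X^\perp$. By (20), $P\Phi$ is skew-symmetric. Therefore

$$M_0=P\Phi+(I-P)\Phi-\Phi^T(I-P)$$

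is skew-symmetric and agrees with $\Phi$ on $X$. For $\epsilon>0$, put

$$M_\pm=\epsilon\,(\pm M_0+I-P).$$

Then $x^TM_\pm x=\epsilon\|(I-P)x\|^2\ge0$. If $M_\pm x=0$, then $x\in X$ and $\Phi x=0$, so $x=0$. Thus both matrices are invertible.

By (19), $(A+BM_\pm C)Bu=\pm\epsilon B\Theta u$ for $u\in U'$. Hence $BU'$ is invariant under $A+BM_\pm C$, and the restriction is similar to $\pm\epsilon\Theta$. These two restrictions cannot both be Hurwitz. So $\bar z$ fails to be exponentially stable for one of $M_+$ and $M_-$.

The corresponding VI is monotone, so its solution set is convex. Near $\bar x$, the residual in (3) equals $M_\pm(x-\bar x)$. Hence $\bar x$ is the unique solution and the VI has an error bound. $\square$

## V. ILLUSTRATIVE EXAMPLES

The statements in this section follow from direct calculation and the theorems above.

*Example 1:* For $n=2$, both numbers in Theorem 1 equal $3$. Let $\Omega=R^2$ and $F(x)=\omega(x_2,-x_1)^T$ with $\omega\ne0$. Every nonconstant trajectory of (2) is a circle. The network (15) is linear, with characteristic polynomial

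$$s^3+2s^2+\omega^2s+\omega^2 ,$$

which is Hurwitz for every $\omega\neq0$.

*Example 2:* The counterexample in [3] has $\Omega=[-10,10]^3$ and $F(x)=Mx+q$, where

$$M=\begin{pmatrix}1&3&1\\-3&0&3\\1&-3&1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\1\\4\end{pmatrix}.$$

The solution is $x^*=(-\frac7{12},\frac56,-\frac{11}{12})^T$. The matrix $M$ is skew-symmetric on the invariant plane $x_1+x_3=0$, with eigenvalues $\pm3\sqrt2\,\mathrm i$, and equals $2I$ on the normal line. It thus has the structure of the matrices in the proof of Theorem 5. The network (10) solves this VI with four neurons, and (15) solves it with five neurons and an exponentially stable equilibrium.

*Example 3:* With the same $M$, let $\Omega=R^3$ and $F(x)=e^{x_1}Mx$. This operator is pseudomonotone and has an error bound at $0$. It is neither monotone nor globally Lipschitz. The network (2) has periodic orbits in the plane $x_1+x_3=0$ for all $\lambda$ and $\alpha$.

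The network (10) is globally convergent by Theorem 2. Since $\nabla\sigma(0)=0$, its Jacobian matrix at the equilibrium is $\operatorname{diag}(-M,-1)$, so it is not exponentially stable. The network (15) is globally convergent and locally exponentially stable. By Theorem 5, every regular universal network with four neurons fails to be exponentially stable on some affine monotone problem in $R^3$ with an error bound.

## VI. CONCLUDING REMARKS

For regular autonomous networks with one copy of the operator, we have found the exact cost of an asymmetric Jacobian matrix in locally Lipschitz pseudomonotone VIs. It is one additional neuron for stability and global convergence, and $n-1$ additional neurons for exponential stability under an error bound.

The lower bounds do not cover time-varying networks, networks with several copies of the operator, or networks that violate Definition 3. Two further questions remain open. The first is whether $n+1$ neurons suffice on every $\Omega$ with a right-hand side that is continuous up to the boundary. The second is which subexponential rates can be guaranteed with between $n+1$ and $2n-2$ neurons.

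## REFERENCES

[1] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*. New York: Academic, 1980.

[2] Y. Xia, H. Leung, and J. Wang, "A projection neural network and its application to constrained optimization problems," *IEEE Trans. Circuits Syst. I*, vol. 49, no. 4, pp. 447–458, 2002.

[3] X. Hu and J. Wang, "Solving pseudomonotone variational inequalities and pseudoconvex optimization problems using the projection neural network," *IEEE Trans. Neural Netw.*, vol. 17, no. 6, pp. 1487–1499, 2006.

[4] N. T. T. Ha, J. J. Strodiot, and P. T. Vuong, "On the global exponential stability of a projected dynamical system for strongly pseudomonotone variational inequalities," *Optim. Lett.*, vol. 12, pp. 1625–1638, 2018.

[5] R. I. Boţ, E. R. Csetnek, and P. T. Vuong, "The forward–backward–forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces," *Eur. J. Oper. Res.*, vol. 287, pp. 49–60, 2020.

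[6] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," arXiv:2009.14714.

[8] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information," arXiv:2104.11096.

[9] R. Cominetti, J. Peypouquet, and S. Sorin, "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization," *J. Differential Equations*, vol. 245, pp. 3753–3763, 2008.

[10] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Econ. Theory*, vol. 144, pp. 1665–1693, 2009.

[11] Y.-W. Chen, C. Kizilkale, and M. Arcak, "Solving monotone variational inequalities with best response dynamics," arXiv:2409.09961.

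[12] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *Amer. Econ. Rev.*, vol. 93, pp. 1830–1836, 2003.

[13] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled dynamics do not lead to Nash equilibrium—except when they do," arXiv:2304.04282.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Upper Saddle River, NJ: Prentice-Hall, 2002.

[15] A. Hauswirth, S. Bolognani, and F. Dörfler, "Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization," arXiv:1809.04831.

[16] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Berlin: Springer, 1984.

[17] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.*, vol. 13, pp. 97–106, 1973.

[18] M. Bianchi, N. Hadjisavvas, and S. Schaible, "On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone," *J. Convex Anal.*, vol. 10, pp. 149–168, 2003.

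[19] E. Artin, *Geometric Algebra*. New York: Interscience, 1957.

[20] S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.*, vol. 17, pp. 691–714, 1992.

[21] D. S. Kim, P. T. Vuong, and P. D. Khanh, "Qualitative properties of strongly pseudomonotone variational inequalities," *Optim. Lett.*, vol. 10, pp. 1669–1679, 2016.
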